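# The Exact Price of Differential Privacy for Subsampling Confidence Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling builds a confidence region from any statistic that has a limiting distribution. Its private versions also assume a private mechanism that tracks the statistic up to a negligible error. We ask how much larger a private region must be when this assumption is dropped. For root-$n$ statistics in $\mathbb R^d$, the worst-case inflation of the radius is at most a constant $\kappa$ that does not depend on $\varepsilon$, and it converges to $\kappa$ as $\varepsilon\to0$. We prove that $\kappa=1$ in dimension one, that $\kappa>1$ for every norm in every higher dimension, and that $\kappa\le6$ at confidence levels of at least 90%. The volume, in contrast, may have to grow by $e^{c\sqrt d}$. Under symmetric convex losses, privacy is free in every dimension. For scalar statistics with rate $n^\beta$, $\beta>1/2$, the inflation has exact order $\varepsilon^{-\min(2\beta-1,\beta)}$.

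## 1 Introduction and related work

A confidence region should contain the unknown parameter with a prescribed probability, and should be as small as that requirement allows. Subsampling [1] provides such a region whenever the rescaled error of a statistic has a limiting distribution $U$. The limit need not be normal, centered or integrable, and the statistic need not be smooth.

**Differential privacy.** General constructions under differential privacy (DP) [2] assume more. Shoham, Shenfeld, Velner-Harris and Ligett [3] privatize subsampling given a *$\tau_n$-consistent* mechanism, one whose distance from the statistic is of smaller order than the sampling error. Pandey et al. [4] reduce the cost of resampling for statistics with small global or smooth sensitivity. Other methods require a normal limit and an accurate private estimator [5], or are specific to M-estimators [6]. The additional assumption is restrictive: even for a scalar root-$n$ statistic, no $\tau_n$-consistent private mechanism need exist (Claim A.4).

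Subsample-and-aggregate [7] needs no private estimator. Smith [8] showed that it loses no efficiency for asymptotically normal statistics with controlled bias and third moments; see [9] for an improved aggregator. The black-box method of [10] applies to arbitrary scalar statistics, but multiplies the failure probability by the number of evaluations. These results do not determine what privacy costs under the subsampling assumption alone.

**Our approach.** We do not try to reproduce the statistic. The fact that $U$ is the same at every subsample size gives moment conditions for the parameter. Algorithm 1 learns $U$ from small subsamples and solves these conditions privately, using large subsamples of several sizes. It is a one-step version of the generalized method of moments [11]. Its error is nearly Gaussian, with a covariance that we call a *core* of $U$. Conversely, for small $\varepsilon$ every core gives a lower bound for private algorithms. The price of privacy therefore reduces to comparing a distribution with its cores.

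> **Algorithm 1: CoreSub**
>
> **Require:** dataset $\boldsymbol\omega$, statistic $\theta$, budget $\varepsilon$, integers $N,k$, test functions $g_i$ (Section 2).
>
> Set $L=2N^3$, $T=4^NL^2$, $m_j=4^j\lfloor n/(4^NLk)\rfloor$ for $j\in[N]$, and $M=Lm_N$.
>
> 1. Compute a pilot estimate $\widetilde\theta$ (Lemma A.1). For $i\in[N]$, compute estimates $\widehat p_i\in[-1,1]$ of $\int g_i\,dU$ and $\widehat b_i$ of $\int\nabla g_i\,dU$ (Lemma A.2). Spend $\varepsilon/4$ on each of these two tasks.
> 2. Form $k$ disjoint blocks of size $M$. In block $a$, for each $j$, draw $T$ independent ordered subsamples $I$ of size $m_j$, each without replacement. Set
> $$\psi^a_{ij}=\sqrt{M/m_j}\,\Big(\tfrac1T\textstyle\sum_I g_i\big(\sqrt{m_j}(\theta(\boldsymbol\omega(I))-\widetilde\theta)\big)-\widehat p_i\Big).$$
> 3. Release $\frac1k\sum_a\psi^a$ and $\frac1k\sum_a\psi^a\psi^{a\top}$ by the Laplace mechanism with budget $\varepsilon/2$. Add $\mathcal N(0,I/(Nk))$ to the first to get $\widehat\psi$. Project the second onto the positive semidefinite cone and add $I/N$ to get $\widehat V$.
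> 4. Let $\widehat B$ have row $\widehat b_i^\top$ at index $(i,j)$. **Return** $\widehat\Sigma=(\widehat B^\top\widehat V^{-1}\widehat B)^{-1}$ and $\widehat\theta=\widetilde\theta+\sqrt{k/n}\,\widehat\Sigma\widehat B^\top\widehat V^{-1}\widehat\psi$, or zeros if these are undefined.

**Contributions.** Our main result, Theorem 4.3, identifies the worst-case ratio of the private radius to the subsampling radius at rate $\sqrt n$. Theorem 4.4 treats the other polynomial rates.

| Rate | Dimension | Price of privacy |
|---|---|---|
| $n^\beta$, $\beta<1/2$ | $1$ | $0$ |
| $\sqrt n$ | $1$ | at most $1$ for every $\varepsilon$ |
| $\sqrt n$ | $\ge2$, any norm | at most $\kappa\in(1,6]$, and tends to $\kappa$ as $\varepsilon\to0$ |
| $n^\beta$, $\beta>1/2$ | $1$ | $\Theta(\varepsilon^{-\min(2\beta-1,\beta)})$ |

The root-$n$ obstruction does not affect symmetric convex risks (Corollary 3.4). All upper bounds use pure DP and only evaluate the statistic on subsets of the data.

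The closest classical result is Hájek's convolution theorem [12], which makes the limit of a regular estimator in a locally asymptotically normal model a Gaussian plus independent noise. We assume no model and no regularity. The consequence for convex risks survives, while the consequence for coverage fails from dimension two onward. Variance reduction by averaging over subsamples is known from subagging [13], and gains at rates slower than $\sqrt n$ are known from divide-and-conquer estimation [14].

## 2 Preliminaries and notation

Fix $\alpha\in(0,0.1]$ and a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm, $\varphi$ for the standard normal density in any dimension, $\Phi$ for the normal CDF, and $z=\Phi^{-1}(1-\alpha/2)$. Distances between laws are Lévy–Prokhorov distances.

Fix $g_1,g_2,\ldots\in C_c^\infty(\mathbb R^d)$, bounded by $1$ along with their first two derivatives, whose span is dense in $C_c^1$ under $\sup|g|+\sup|\nabla g|$. The map $U\mapsto(\int g_i\,dU)_i$ embeds the probability laws homeomorphically in $[-1,1]^{\mathbb N}$.

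### 2.1 Subsampling

A *problem* with rate $n^\beta$, $\beta>0$, consists of a distribution $P$, a statistic $\theta:\Omega^*\to\mathbb R^d$ and a target $\theta^*$ such that
$$n^\beta(\theta(\boldsymbol\omega)-\theta^*)\xrightarrow{d}U,\qquad\boldsymbol\omega\sim P^{(n)}.$$
Let $r(U)$ be the least radius of a closed ball, with any center, of $U$-mass at least $1-\alpha$. Tightness and the portmanteau theorem show that $r$ is lower semicontinuous. By Anderson's inequality, the best ball for a centered Gaussian is centered at zero.

Our benchmark is the radius $r(U)n^{-\beta}$. Non-private subsampling cannot do better. It attains this radius when $U$ has a density and $r$ is continuous at $U$, as in all our lower bounds.

### 2.2 Differential privacy

A mechanism is $(\varepsilon,\delta)$-DP if replacing one record changes the probability $p$ of any output event to at most $e^\varepsilon p+\delta$. We write $\varepsilon$-DP when $\delta=0$, and use the Laplace mechanism, composition and post-processing [2]. Algorithms know $\beta$ and may evaluate $\theta$, but do not know $P$, $\theta^*$ or $U$. In upper bounds we may assume $\varepsilon\le1$.

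**Definition 2.1 (Price of privacy).** $\Pi_\beta(\varepsilon)$ is the infimum of those $c$ for which a single $\varepsilon$-DP algorithm returns a ball $\mathcal R_n$ satisfying, in every problem with $r(U)>0$,
$$\liminf_n\mathbb P(\theta^*\in\mathcal R_n)\ge1-\alpha,\qquad\mathbb P\big(\operatorname{radius}(\mathcal R_n)\le c\,r(U)n^{-\beta}\big)\to1.$$

### 2.3 Gaussian cores

**Definition 2.2 (Core).** A matrix $\Sigma\succeq0$ is a *core* of $U$ if there is a coupling of $Y\sim U$ and $W\sim\mathcal N(0,\Sigma)$ with
$$\mathbb E[g(Y)W]=\Sigma\,\mathbb E\nabla g(Y)\qquad\text{for all }g\in C_c^1.\tag{1}$$
We call $(Y,W)$ a *core pair*, and define
$$\kappa=\sup\left\{\frac{r(\mathcal N(0,\Sigma))}{r(U)}:\ r(U)>0,\ \Sigma\text{ is a core of }U\right\}.$$

A cutoff extends (1) to bounded $C^1$ functions with bounded gradient. Hence $(AY+c,AW)$ is a core pair for every matrix $A$ and vector $c$, and adding independent noise to $Y$ preserves core pairs. By Gaussian integration by parts, $(W,W)$ is a core pair, so $\kappa\ge1$.

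## 3 Privacy and accuracy of CoreSub

In this section $\beta=1/2$.

**Privacy.** The privacy guarantee places no condition on the statistic.

**Theorem 3.1.** *CoreSub is $\varepsilon$-DP.*

*Proof.* Fix the outputs of step 1 and the subsample indices. One record affects at most one $\psi^a$, whose entries are bounded by $2^{N+1}\sqrt L$. The query in step 3 therefore has $\ell_1$-sensitivity at most $C_N/k$, with $C_N$ depending only on $N$. Calibrate the noise to this bound and compose. ∎

**Validity and size.** The next theorem allows the problem to vary with $N$. This will let us choose $N$ from an estimate of $U$.

**Theorem 3.2.** *There is a choice of $k=k(N,d,\varepsilon)$ with the following property. Take a sequence of problems with limits $U_N\to U$. Run CoreSub with parameter $N$ on $n_N$ observations from problem $N$, where $n_N$ exceeds a threshold depending on $N$ and that problem. Then every subsequence has a further subsequence along which*
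$$\sqrt{n_N}(\widehat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad\widehat\Sigma\xrightarrow{p}\Sigma,$$
*for some core $\Sigma$ of $U$.*

Several subsample sizes are used because, at any one size, rare and highly influential records may make the linear part of the statistic non-Gaussian. A fixed function of bounded variance can have this defect at only a few sizes. The proof is in Appendix B.2.

**Theorem 3.3.** *Let $(Y,W)$ be a core pair.*

1. *$\mathbb E\ell(W)\le\mathbb E\ell(Y)$ for every even convex $\ell:\mathbb R^d\to[0,\infty)$.*
2. *If $d=1$, then $\kappa=1$.*
3. *For every dimension and norm, $\kappa\le6$. Uniformly over both, $\kappa\le1+O\big(\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\big)$ as $\alpha\to0$.*

The proof is in Appendix B.3.

**Corollary 3.4.** *For every $\varepsilon>0$, we have $\Pi_{1/2}(\varepsilon)\le\kappa$. Moreover, given an even convex $\ell\ge0$ and $A,\gamma>0$, a single $\varepsilon$-DP estimator satisfies, in every root-$n$ problem,*
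$$\limsup_n\mathbb E\min\{\ell(\sqrt n(\widehat\theta-\theta^*)),A\}\le\int\ell\,dU+\gamma.$$

*Proof.* Fix $c>\kappa$ and $U_0$ with $r(U_0)>0$, and choose $\rho\in(\kappa r(U_0),cr(U_0))$. We claim that for some $N$, the ball of radius $\rho/\sqrt n$ around $\widehat\theta$ is asymptotically valid in all problems with limit within $1/N$ of $U_0$.

Otherwise there are problems with $U_N\to U_0$ and arbitrarily large $n_N$ at which coverage is below $1-\alpha$. This contradicts Theorem 3.2, because $\mathbb P(\|W\|<\rho)>1-\alpha$ for every core of $U_0$. Shrink the neighborhood so that $\rho<cr(U)$ throughout it. Lemma B.1 combines these local algorithms into one.

The same argument and Theorem 3.3(1) bound the truncated risk by $\int\ell\,dU_0+\gamma/2$ near $U_0$. Apply lower semicontinuity of $U\mapsto\int\ell\,dU$ and Lemma B.1. If $\int\ell\,dU_0=\infty$, any estimator works on the neighborhood $\{\int\ell\,dU>A\}$. ∎

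**On choosing $N$ and $k$.** Both stay fixed as $n$ grows. The law of a subsample error may approach $U$ arbitrarily slowly, and averaging $k$ blocks magnifies the resulting bias by $\sqrt k$. Keeping $k$ fixed removes the need for a bias assumption.

## 4 Lower bounds and the price of privacy

The converse uses problems in which a few rare records disclose information about the target. The statistic uses these records, but a strongly private algorithm can hardly react to them.

**Theorem 4.1.** *Let $\Sigma\succ0$ be a core of $U$. Let $\mathcal C$ be a translation-invariant family of Borel sets, each of $\mathcal N(0,\Sigma)$-mass at most $p$. Every neighborhood of $U$ contains a law $U'$ with positive density and the following property.*

*For every $\eta>0$ there are $\Lambda<\infty$ and a family of root-$n$ problems, with a common statistic and limit $U'$, such that every $(\varepsilon,\delta)$-DP region satisfies, for some member of the family,*
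$$\liminf_n\mathbb P\big(\theta^*\in\mathcal R_n,\ \sqrt n\,\mathcal R_n\in\mathcal C\big)\le p+\eta+\Lambda(\varepsilon+\delta).$$

To apply this we need a law more concentrated than its Gaussian core. We use a radial version of Huber's least favorable distribution [15].

**Lemma 4.2.** *For $d\ge2$ and $R>0$, there is a law with core $I$ whose density on $\{|y|\le R\}$ is $c_{d,R}\,\varphi$, with $c_{d,R}>1$. If $R$ is the $(1-\alpha)$-quantile of $\chi_d$, then $c_{d,R}$ converges to a limit greater than $1$ as $d\to\infty$.*

These are proved in Appendices B.4 and B.5.

**Theorem 4.3 (Root-$n$ price of privacy).** *We have*
$$\sup_{\varepsilon>0}\Pi_{1/2}(\varepsilon)=\lim_{\varepsilon\to0}\Pi_{1/2}(\varepsilon)=\kappa,$$
*and $\kappa=1$ if and only if $d=1$.*

*Furthermore, there is $c=c(\alpha)>0$ such that the following holds for large $d$ and $\varepsilon+\delta\le\varepsilon_0(d,\alpha)$. On some family of problems, no asymptotically valid $(\varepsilon,\delta)$-DP region, of any shape, has volume at most $e^{c\sqrt d}$ times that of the Euclidean subsampling ball with probability tending to one throughout the family.*

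*Proof.* Fix $0<c<\kappa$. Choose $U$, a core $\Sigma$ and $\rho>r(U)$ with $c\rho<r(\mathcal N(0,\Sigma))$. By Claim B.2, some open ball of radius $\rho$ has $U$-mass greater than $1-\alpha$. Thus $r\le\rho$ near $U$.

Adding the same small independent Gaussian to $Y$ and $W$ preserves (1), so we may assume $\Sigma\succ0$. Apply Theorem 4.1 to the balls of radius at most $c\rho$, for which $p<1-\alpha$. It gives $\Pi_{1/2}(\varepsilon)\ge c$ for small $\varepsilon$. Together with Corollary 3.4, this proves the identity.

For $d\ge2$, take $R$ in Lemma 4.2 so large that $\{|y|\le R\}$ contains the optimal $\|\cdot\|$-ball of $\mathcal N(0,I)$. A strictly smaller ball then has $U$-mass $1-\alpha$, so $\kappa>1$. The case $d=1$ is Theorem 3.3(2).

For the volume, let $R$ be the $(1-\alpha)$-quantile of $\chi_d$. Since $\chi_d-\sqrt d\xrightarrow{d}\mathcal N(0,1/2)$, Lemma 4.2 gives $a=a(\alpha)>0$ with $U(|y|<R-2a)>1-\alpha$ for large $d$. This persists for $U'$ near $U$. Let $\mathcal C$ consist of all sets with volume at most that of the Euclidean ball of radius $R-a$. That ball maximizes Gaussian mass in $\mathcal C$, so $p<1-\alpha$. Theorem 4.1 applies, and $\big(\frac{R-a}{R-2a}\big)^d\ge e^{c\sqrt d}$. ∎

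Finally, $\sqrt n$ is the fastest polynomial rate at which the price stays bounded as $\varepsilon\to0$.

**Theorem 4.4 (Other rates).** *Let $d=1$ and $\varepsilon\le1$. If $\beta<1/2$, then $\Pi_\beta(\varepsilon)=0$. If $\beta>1/2$, then $\Pi_\beta(\varepsilon)=\Theta(\varepsilon^{-\min(2\beta-1,\beta)})$, with constants depending on $\alpha$ and $\beta$. The lower bound also holds for $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon$.*

The proof is in Appendix B.6.

## 5 Discussion

A limiting distribution alone suffices for private inference at the non-private rate. At rate $\sqrt n$, privacy has no first-order cost for intervals or symmetric convex risks, and a bounded but nonzero worst-case cost for the radius of multivariate regions.

As in [3], the guarantees are pointwise and asymptotic. Our balls may over-cover. The required $k$ can be very large, and the rule selecting $N$ comes from a compactness argument, so we make no claim about practical sample sizes. We have not found a closed form for $\kappa$ when $d\ge2$, and the bound $6$ is probably loose. It also remains open whether the price exceeds one when $d\ge2$ and $\varepsilon$ is large.

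## A Differential privacy

The pilot is a noisy bisection, in the spirit of [16, 17]. Letting the blocks grow during the search avoids a logarithmic loss. For $d>1$ we apply it to each coordinate and split the budget.

**Lemma A.1 (Pilot).** *Let $d=1$ and $\varepsilon\le1$. Given $c\in\mathbb R$, $D>0$ and $K\in\mathbb N$, there is an $\varepsilon$-DP estimator such that, whenever $U((c-D,c+D))>0.7$,*
$$\limsup_n\mathbb P\big(|\widetilde\theta-\theta^*|>C_\beta D(K/n)^\beta\big)\le\frac2{e^{K\varepsilon/50}-1}.$$
*With $c=0$ and $D=K=\lceil\log n\rceil$, this probability tends to zero for every $U$.*

*Proof.* Put $k_i=K(i+1)^3$, $m_i=\lfloor n/k_i\rfloor$ and $r_i=C_\beta D(K/n)^\beta(4/3)^i$. Choose $C_\beta$ so that $Dm_i^{-\beta}\le r_i/2$ whenever $m_i\ge1$. Start with $t=0$ at the least $i$ with $r_i\ge n$, which is $O(\log n)$, and decrease $i$ to $1$.

At step $i$, form $k_i$ disjoint blocks of size $m_i$. Compute the fraction with $\theta(\text{block})-cm_i^{-\beta}>t$, and add Laplace noise of scale $1/(K\varepsilon(i+1))$. Increase $t$ by $r_i/4$ if the result exceeds $1/2$, and otherwise decrease it by $r_i/4$. Return the final $t$. The total privacy cost is $\sum_{i\ge1}\varepsilon/(i+1)^2\le\varepsilon$.

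For large $n$, all $m_i\ge\sqrt n$, and each block satisfies $|m_i^\beta(\theta(\text{block})-\theta^*)-c|<D$ with probability at least $0.7$. This event does not involve $t$. By Hoeffding's inequality and the Laplace tail, except with probability $2e^{-K\varepsilon(i+1)/50}$, at least 60% of the blocks satisfy it and the noise is below $0.1$ in absolute value.

In that case the step moves toward $\theta^*$ whenever $|t-\theta^*|>r_i/2$. So $|t-\theta^*|\le r_i$ before the step implies $|t-\theta^*|\le r_{i-1}$ after it. Summing the failure probabilities proves both statements. ∎

**Lemma A.2 (Learning the limit).** *For any bounded Lipschitz functions $f_1,f_2,\ldots$, one $\varepsilon$-DP algorithm estimates every $\int f_i\,dU$ consistently in every problem.*

*Proof.* Rescale so that $|f_i|\le1$. Let $m=\lfloor\sqrt n\rfloor$. With half the budget, the last part of Lemma A.1 gives $m^\beta(\widetilde\theta-\theta^*)\xrightarrow p0$. For $i\le\log n$, release the average of $f_i(m^\beta(\theta(\text{block})-\widetilde\theta))$ over $m$ disjoint blocks of size $m$. Laplace noise of scale $O(\log n/(\varepsilon m))$ suffices. Replacing $\widetilde\theta$ by $\theta^*$ changes each fixed average by $o_p(1)$, and Chebyshev's inequality finishes the proof. ∎

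**Lemma A.3 (Coupling).** *If two random datasets can be coupled to differ in $D$ records on average, their output laws under an $(\varepsilon,\delta)$-DP mechanism are within $(\varepsilon+\delta)D$ in total variation.*

*Proof.* For neighbors the distance is at most $1-e^{-\varepsilon}+\delta$. Apply the triangle inequality and average. ∎

**Claim A.4.** *Let $\theta$ be the sample minimum, with $P(\omega>x)=e^{-x^2}$ for $x\ge0$. Then $\sqrt n\,\theta\sim P$, but no $\varepsilon$-DP mechanism satisfies $\sqrt n(\mathcal M-\theta)\xrightarrow p0$.*

*Proof.* Form $\boldsymbol\omega'$ by replacing a uniformly chosen record with a draw from $P$ conditioned on $E=[0,n^{-1/2}]$. Its likelihood ratio with respect to $P^{(n)}$ is $\#\{l:\omega_l\in E\}/(nP(E))$, which has bounded second moment. So consistency would also hold on $\boldsymbol\omega'$, giving $\mathbb P(\sqrt n\mathcal M(\boldsymbol\omega')>2)\to0$. On $\boldsymbol\omega$, this probability is at least $e^{-9}-o(1)$, contradicting DP. ∎

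## B Complementary claims and missing proofs

### B.1 Combining local algorithms

**Lemma B.1.** *Suppose each $U_0$ in a set $\mathcal U$ of laws is assigned a neighborhood and an $\varepsilon$-DP algorithm. There is an $\varepsilon$-DP procedure that selects one of these algorithms using $\lfloor\sqrt n\rfloor$ records and runs it on the rest. In each problem with $U\in\mathcal U$, with probability tending to one, it selects from a fixed finite set of algorithms whose neighborhoods contain $U$.*

*Proof.* Embed the laws in $[-1,1]^{\mathbb N}$ with metric $\sum_i2^{-i}|u_i-u_i'|$. Around each $U_0$ choose an open ball such that all laws in the doubled ball lie in the assigned neighborhood. By separability, countably many of these balls cover $\mathcal U$.

Estimate the image of $U$ by Lemma A.2, clipping to $[-1,1]$ and setting unreleased coordinates to zero. Select the first ball containing the estimate, or ball $1$ if there is none. Suppose $U$ lies in ball $i_0$. With probability tending to one, the estimate also lies in it, and its error is below each of the first $i_0$ radii. Then the selected index is at most $i_0$, and its doubled ball contains $U$. Privacy holds because the stages use disjoint records. ∎

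The stages are independent, and the second uses $(1-o(1))n$ records. The coverage, radius and risk bounds above therefore pass to the combined procedure.

### B.2 Proof of Theorem 3.2

In the pilot take $c=0$, $D=N$, and $K$ large enough that the total limiting failure probability is below $1/(2N)$. Otherwise, $\Delta=\sqrt n(\widetilde\theta-\theta^*)$ is bounded by a constant depending only on $(N,d,\varepsilon)$.

Let $B$ have row $b_i^\top=\int\nabla g_i^\top\,dU_N$ at index $(i,j)$. The vectors $\int\nabla g_i\,dU$ span $\mathbb R^d$, since otherwise $U$ would be invariant under translation along a line. Hence, for large $N$, a fixed set of $d$ rows of $B$ has a uniformly bounded inverse. In particular, the least singular value of $B$ is at least $1/N$.

**Step 1: normal approximation.** Write $Y_j=\sqrt{m_j}(\theta(\omega_1,\ldots,\omega_{m_j})-\theta^*)$. Define $\psi_0^a$ like $\psi^a$, with $\theta^*$ in place of $\widetilde\theta$ and $\mathbb Eg_i(Y_j)$ in place of $\widehat p_i$. These vectors are i.i.d., centered and bounded in terms of $N$. Put
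$$V=\operatorname{Cov}(\psi_0^1)+I/N,\qquad\Sigma_N=(B^\top V^{-1}B)^{-1}.$$
Both are deterministic and may depend on $n$. In this step, $O$ and $O_p$ constants depend only on $(N,d,\varepsilon)$, and $o_p(1)$ refers to $n\to\infty$ with $N,k$ fixed.

Since $n/M\to k$, Taylor's theorem gives, when the pilot succeeds,
$$\psi^a=\psi_0^a-k^{-1/2}B^a\Delta+O(1/k)+o_p(1).$$
Here $B^a$ collects the subsample averages of $\nabla g_i$ at the errors centered at $\theta^*$. The $B^a$ are i.i.d. and bounded, with mean tending to $B$. The Laplace noise has scale $O(1/k)$, so
$$\sqrt k\,\widehat\psi=G-B\Delta+O_p(k^{-1/2})+o_p(1),\qquad\widehat V=V+O_p(k^{-1/2})+o_p(1),$$
where $G$ is $k^{-1/2}\sum_a\psi_0^a$ plus an independent $\mathcal N(0,I/N)$.

The matrix operations in step 4 of the algorithm are smooth near the compact set of possible $(V,B)$. Thus $\Delta$ cancels:
$$\sqrt n(\widehat\theta-\theta^*)=\Sigma_NB^\top V^{-1}G+O_p(k^{-1/2})+o_p(1).$$
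The central limit theorem is uniform over vectors with a common bound. We can therefore choose $k(N,d,\varepsilon)$ so that, for large $n$, the law of $(\sqrt n(\widehat\theta-\theta^*),\widehat\Sigma)$ is within $1/N$ of $\mathcal N(0,\Sigma_N)\otimes\delta_{\Sigma_N}$. We also take $n$ so large that each $Y_j$ has law within $1/N$ of $U_N$.

**Step 2: a common linear statistic.** Define $h$ by
$$h_{ij}(x)=m_j^{-1/2}\sum_{l\le m_j}\big(\mathbb E[g_i(Y_j)\mid\omega_l=x]-\mathbb Eg_i(Y_j)\big),$$
so that $\mathbb Eh_{ij}^2\le1$. Hoeffding's decomposition [12, Chapters 11–12] gives $\psi_0^1=M^{-1/2}\sum_{l\le M}h(\omega_l)+e$, with $e$ uncorrelated with the sum.

For a kernel of order $m_j$ bounded by one, the nonlinear part of the complete U-statistic has variance at most $(m_j/M)^2$. Sampling $T$ subsets adds at most $1/T$. Hence
$$\mathbb Ee_{ij}^2\le\frac{m_j}M+\frac M{m_jT}\le\frac2L=N^{-3}.$$
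It follows that $V=H+E$, where $H=\mathbb Ehh^\top$ and $I/N\preceq E\preceq2I/N$. The Gauss–Markov inequality gives $\Sigma_N\preceq AVA^\top$ whenever $AB=I$. Taking $A$ supported on the $d$ fixed rows shows that $\Sigma_N$ is bounded.

Set $S_N=\Sigma_N^{1/2}$, $w=V^{-1}BS_N$ and $\xi=w^\top h$. Since $w^\top Vw=I$,
$$\operatorname{Cov}\xi\preceq I,\qquad\mathbb Eh\xi^\top=BS_N-Ew,\qquad\|Ew\|_{\rm op}\le\sqrt{2/N}.$$
Writing $Z_j=m_j^{-1/2}\sum_{l\le m_j}\xi(\omega_l)$, we have $\mathbb E[g_i(Y_j)Z_j]=\mathbb E[h_{ij}\xi]$. Therefore
$$\big|\mathbb E[g_i(Y_j)Z_j]-S_Nb_i\big|\le\sqrt{2/N}\qquad(i,j\in[N]).\tag{2}$$

**Step 3: a size at which $Z_j$ is nearly Gaussian.** Let
$$\lambda_j=\mathbb E\big[|\xi|^2\min\{|\xi|/\sqrt{m_j},\ \sqrt{m_j}/|\xi|\}\big].$$
The numbers $\sqrt{m_j}$ double, so $\sum_j\lambda_j\le4\mathbb E|\xi|^2\le4d$. Choose $j=j_N$ with $\lambda_j\le4d/N$.

Split $\xi$ according to whether $|\xi|\le\sqrt{m_j}$, and center both parts. The large part contributes at most $2\lambda_j$ to $Z_j$ in $L^1$. The small part has covariance at most $I$, and the third absolute moments of its normalized summands total at most $8\lambda_j$.

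By Lyapunov's theorem and tightness, any subsequence has a further one along which $S_N\to S$ and $(Y_j,Z_j)\xrightarrow d(Y,Z)$. Here $Y\sim U$ and $Z\sim\mathcal N(0,C)$ with $C\preceq I$. Because $\mathbb E|Z_j|^2\le d$, (2) passes to the limit:
$$\mathbb E[g_i(Y)Z]=S\,\mathbb E\nabla g_i(Y)\quad\text{for all }i.$$
Add an independent $\mathcal N(0,I-C)$ to $Z$ and put $W=SZ$. By density, (1) holds with $\Sigma=S^2$. ∎

### B.3 Proof of Theorem 3.3

**Claim B.2.** *Let $\Sigma\ne0$ be a core of $U$, and let $\sigma^2=\max_{\|y\|_*\le1}y^\top\Sigma y$. Then $r(U)\ge z\sigma$. For every $\rho>r(U)$, some open ball of radius $\rho$ has mass greater than $1-\alpha$.*

*Proof.* Take a smooth $g$ with values in $[0,1]$ and bounded gradient, and put $G(t)=\mathbb Eg(Y+t\Sigma y)$. By (1), $G'(t)=\mathbb E[g(Y+t\Sigma y)\,y^\top W]$. Among $[0,1]$-valued variables with a given mean, the indicator of an upper tail of $y^\top W$ maximizes this expectation. Hence
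$$|G'|\le\sqrt{y^\top\Sigma y}\;\varphi(\Phi^{-1}(G)).$$
So either $G$ is identically $0$ or $1$, or $\Phi^{-1}\circ G$ is finite and $\sqrt{y^\top\Sigma y}$-Lipschitz.

For $d=1$, approximating a half-line shows that $\Phi^{-1}$ of the CDF of $Y$ is $1/\sigma$-Lipschitz. An interval of length $2r$ thus has mass at most $2\Phi(r/\sigma)-1$. Applying this to the pairs $(y^\top Y,y^\top W)$ proves the first assertion.

Suppose the open shell between radii $r(U)$ and $\rho$ around an optimal ball had mass zero. Take $g$ positive exactly on that shell, and $y$ with $\Sigma y\ne0$. Then $G\equiv0$, so all translates of the shell along $\Sigma y$ have mass zero. Countably many of them cover the ball, a contradiction. ∎

This proves part 2. For the other parts we use the Ornstein–Uhlenbeck semigroup, a standard tool for Gaussian convex comparisons [18].

Let $F\ge0$ be smooth, even and convex, with bounded first and second derivatives. Put $\mu=\mathbb EF(W)$, $s_t=\sqrt{1-e^{-2t}}$ and $F_t(x)=\mathbb EF(e^{-t}x+s_tW)$. Then $F_t$ is convex, and
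$$\partial_tF_t=\operatorname{tr}(\Sigma\nabla^2F_t)-x^\top\nabla F_t.$$
Let $\chi:\mathbb R^d\to[0,1]$ be smooth with bounded gradient and $\mathbb E[\chi(Y)|Y|]<\infty$. Multiply the inequality $F_t(W)\ge F_t(Y)+\nabla F_t(Y)^\top(W-Y)$ by $\chi(Y)$, take expectations and apply (1). The function $a(t)=\mathbb E[\chi(Y)(F_t(Y)-\mu)]$ then satisfies $a'+a\le e_1+e_2$, where
$$e_1(t)=\mathbb E[\chi(Y)(F_t(W)-\mu)],\qquad e_2(t)=-\mathbb E[\nabla\chi(Y)^\top\Sigma\nabla F_t(Y)].$$
As $t\to\infty$, we have $e^t(F_t(x)-\mu)\to x^\top\mathbb E\nabla F(W)=0$, dominated by $C(1+|x|)$. Thus $e^ta(t)\to0$, and integration gives
$$\mu\,\mathbb E\chi(Y)-\mathbb E[\chi(Y)F(Y)]\le\int_0^\infty e^t(e_1+e_2)\,dt.\tag{3}$$

**Proof of part 1.** Assume $\mathbb E\ell(Y)<\infty$. An even convex function is constant along some subspace and grows at least linearly on its orthogonal complement. After projecting, we may therefore assume $\mathbb E|Y|<\infty$. With $\chi=1$, both $e_1$ and $e_2$ vanish, so $\mathbb EF(W)\le\mathbb EF(Y)$. Mollification extends this to all nonnegative even convex Lipschitz functions, and $\ell$ is an increasing limit of these.

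**Proof of part 3.** Translate and rescale so that $r(U)=1$ and $\mathbb P(\|Y\|>1)\le\alpha$. Then $\sigma\le1/z$. Fix $\eta>0$. Take $F(x)=(\|x\|-1-\eta)_+$, and let $\chi$ decrease linearly in $\|x\|$ from $1$ at radius $1$ to $0$ at radius $1+\eta$. Formally, we move these radii slightly outward, mollify, and pass to the limit in the final bound. This keeps $\chi F=0$, keeps $\chi=1$ on the unit ball, and preserves the Lipschitz constants.

The Gaussian Poincaré inequality gives $\operatorname{Var}F(W)\le\sigma^2$. An even function has no Hermite component of degree one, so $\operatorname{Var}F_t(W)\le e^{-4t}\sigma^2$. Since $e_1=\mathbb E[(1-\chi(Y))(\mu-F_t(W))]$,
$$e_1\le\min\{\alpha\mu,\sqrt\alpha\,\sigma e^{-2t}\},\qquad\int_0^\infty e^te_1\,dt\le2\sqrt{\alpha^{3/2}\mu\sigma}\le\sqrt\alpha\,\mu+\alpha\sigma.$$
For $\|y\|_*\le1$, Gaussian integration by parts and evenness give
$$|y^\top\Sigma\nabla F_t(x)|=\frac{e^{-t}}{s_t}\Big|\mathbb E\big[y^\top W\big(F(e^{-t}x+s_tW)-F(s_tW)\big)\big]\Big|\le\sqrt{\frac2\pi}\,\frac{e^{-2t}}{s_t}\,\sigma\|x\|.$$
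Also $\mathbb E[\|\nabla\chi(Y)\|_*\|Y\|]\le\alpha(1+1/\eta)$ and $\int_0^\infty e^{-t}s_t^{-1}dt=\pi/2$. Substituting in (3) yields
$$(1-\alpha-\sqrt\alpha)\mu\le\alpha\sigma\big(1+\sqrt{\pi/2}\,(1+1/\eta)\big).$$
For $\alpha\le0.1$, this implies
$$\mathbb E(\|W\|-1-\eta)_+\le\alpha\sigma(3.9+2.2/\eta).\tag{4}$$
Let $\rho=r(\mathcal N(0,\Sigma))$. Markov's inequality with $\eta=1$ gives $\rho\le2+6.1/z<6$.

For small $\alpha$, put $u=\Phi^{-1}(1-\alpha)$. By Gaussian isoperimetry [19], the $x$-neighborhood of a set of standard Gaussian mass at least $\alpha$ has mass at least $\Phi(x-u)$. Since $\|W\|$ is a $\sigma$-Lipschitz function of a standard Gaussian,
$$\mathbb P(\|W\|\ge\rho-\sigma x)\ge\Phi(x-u)\ge\alpha e^{ux/2}\qquad(0\le x\le u).$$
Take $\eta=u^{-2}$ and $x_0=8(\log u)/u$. If $\rho\ge1+\eta+\sigma x_0$, integrating over $[0,x_0]$ bounds the left side of (4) below by $2\alpha\sigma(u^4-1)/u$. This is impossible for large $u$. Hence $\rho\le1+(1+8\log u)/u^2$, and $u^2\sim2\log(1/\alpha)$. ∎

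### B.4 Proof of Theorem 4.1

After a linear change of coordinates, assume $\Sigma=I$.

**Lemma B.3.** *Arbitrarily close to $U$ there is a law $U'$ with positive density $f$, together with a Markov kernel $Q$ and a constant $C_0$, such that for every $a\in\mathbb R^d$ the image of $\mathcal N(a,I)$ under $Q$ has density*
$$q_a\le e^{C_0|a|^2}f(\cdot-a).$$

*Proof.* Let $(Y,Z)$ be a core pair and fix a small $\lambda>0$. Form $Y_1$ by adding independent logistic noise of scale $\lambda$ to each coordinate of $Y$. Its density $f_1$ is positive and has bounded score $s=-\nabla\log f_1$. Also $\nabla^2\log f_1\succeq-CI$, because the noise density has this property and mixtures of log-convex functions are log-convex. By (1), $\mathbb E[Z\mid Y_1]=s(Y_1)$.

Partition the range of $s$ into finitely many small cells. Let $\bar s$ be the conditional mean of $s(Y_1)$ given its cell, and put $e=(s(Y_1)-\bar s)/\lambda$. Choose the cells so that $\sqrt{\pi/2}\,\|e\|_1\le1$. Given $Y_1$, draw $Z'$ as follows.

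- With probability $1/(1+\lambda)$, use the law of $Z$ conditioned only on the cell. Its mean is $\bar s$.
- Otherwise use the density $\varphi(x)(1+\sqrt{\pi/2}\,e^\top\operatorname{sign}(x))$. Its mean is $e$.

Since $\mathbb Ee=0$, the marginal of $Z'$ is standard normal. Its conditional density is at most $C\varphi$, so it is conditionally sub-Gaussian with a uniform constant. Its conditional mean is $s(Y_1)/(1+\lambda)$.

Let $U'$ be the law of $Y'=(1+\lambda)Y_1$, with density $f$ and score $s_f$. Then $\mathbb E[Z'\mid Y']=s_f(Y')$. Let $Q$ be the conditional law of $Y'$ given $Z'$. The sub-Gaussian bound and then the Hessian bound give
$$q_a(y)=f(y)\,\mathbb E\big[e^{a^\top Z'-|a|^2/2}\mid Y'=y\big]\le f(y)e^{a^\top s_f(y)+C|a|^2}\le e^{C_0|a|^2}f(y-a).$$
Finally, $U'\to U$ as $\lambda\to0$. ∎

**The family.** Fix a large $\rho$, and put $\Lambda=C_0\rho^2$ and $n_j=4^{j^2}$. Problems are indexed by sequences $h_1,h_2,\ldots\in\mathbb R^d$ with $|h_j|\le\rho$. Set
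$$\theta_j=\sum_{l\le j}h_l/\sqrt{n_l},\qquad\theta^*=\lim_j\theta_j.$$
A record contains $X\sim\mathcal N(\theta^*,I)$, a uniform random seed, and the list $(h_1,\ldots,h_J)$, where $\mathbb P(J\ge j)=1-e^{-\Lambda/n_j}$ for $j\ge1$. The three components are independent. The seed supplies the randomness used by the statistic.

**The statistic.** Given $n$, choose $j$ with $\sqrt{n_{j-1}n_j}\le n<\sqrt{n_jn_{j+1}}$. Write $t=n/n_j$ and $a=\sqrt t\,h_j$, and let $J^*$ be the largest $J$ in the sample. If $J^*<j-1$, output zero. Otherwise output $\theta_{j-1}+R/\sqrt n$, with $R$ drawn as follows.

- If $J^*=j-1$, apply $Q$ to $\sqrt n(\bar X-\theta_{j-1})$.
- If $J^*\ge j$, the sample discloses $a$. Draw $R$ from the density $\big(f(\cdot-a)-e^{-\Lambda t}q_a\big)/(1-e^{-\Lambda t})$. It is nonnegative because $C_0|a|^2\le\Lambda t$.

We have $\mathbb P(J^*<j)=e^{-\Lambda t}$ and $\mathbb P(J^*<j-1)\to0$. Moreover, $b=\sqrt n(\theta^*-\theta_j)\to0$, and $\sqrt n(\bar X-\theta_{j-1})\sim\mathcal N(a+b,I)$ independently of $J^*$. So the law of $R$ is within $o(1)$ of $f(\cdot-a)$ in total variation. The rescaled error $R-a-b$ therefore converges to $U'$ in every problem of the family.

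**The private bound.** Draw the $h_l$ independently and uniformly from $\{|h|\le\rho\}$, and take $n=n_j$. Truncate every list to length at most $j-1$. This changes at most $\Lambda$ records on average. By Lemma A.3, it changes the probability in the theorem by at most $\Lambda(\varepsilon+\delta)$.

Condition on all $h_l$ with $l\ne j$. For the truncated data, a shift of $\sqrt n\bar X$ is a sufficient statistic $\widehat h\sim\mathcal N(h_j,I)$. Any set $C\in\mathcal C$ selected from $\widehat h$, possibly at random, satisfies $\int_C\varphi(\widehat h-h)\,dh\le p$. Integrate over $|\widehat h|\le\rho+\sqrt\rho$ and bound the remainder by a Gaussian tail. The average success probability is at most
$$p(1+\rho^{-1/2})^d+\mathbb P(\chi_d>\sqrt\rho)\le p+\eta$$
for large $\rho$. By Fatou's lemma along $n_j$, the prior average of the limit inferior in the theorem is at most $p+\eta+\Lambda(\varepsilon+\delta)$. Some member of the family therefore satisfies the bound. ∎

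### B.5 Proof of Lemma 4.2

**Claim B.4.** *Let $w\in C^1[0,\infty)$ be strictly concave and eventually decreasing, with $w(0)=0$. Let $A=\int_0^\infty e^{w-x^2/2}dx$, let $b$ be the mean of the density $p_0=e^{w-x^2/2}/A$, and let $A'=\int_0^\infty e^{w-bx}dx$. Then $A'<A$.*

*Proof.* Put $p_1=e^{w-bx}/A'$. Integrating the derivatives of the two densities gives
$$1/A=b-\mathbb E_{p_0}w',\qquad1/A'=b-\mathbb E_{p_1}w'.$$
If $A'\ge A$, the ratio $p_1/p_0=(A/A')e^{x^2/2-bx}$ crosses $1$ exactly once on $(0,\infty)$, from below. Then $p_1$ strictly dominates $p_0$ stochastically. As $w'$ is strictly decreasing, this gives $1/A'>1/A$, a contradiction. ∎

Let $Z\sim\mathcal N(0,I)$, $q=\mathbb P(|Z|>R)$ and $v=\mathbb E[|Z|\mid|Z|>R]$. Let $Y$ have density proportional to
$$e^{-|y|^2/2}\quad(|y|\le R),\qquad e^{-R^2/2-v(|y|-R)}\quad(|y|>R).$$
Apply Claim B.4 to $w(x)=(d-1)\log(1+x/R)-Rx$, for which $b=v-R$. This function is strictly concave exactly when $d\ge2$. In polar coordinates, the claim shows that the modified tail has $A'/A<1$ times the mass of the Gaussian tail. Hence
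$$c_{d,R}=(1-q+qA'/A)^{-1}>1.$$

The density of $Y$ is Lipschitz, with score $s(y)=y$ inside the ball and $s(y)=vy/|y|$ outside. Both $s(Y)$ and $s(Z)$ are mixtures of two laws: the Gaussian conditioned on the ball, and the uniform law on the sphere of radius $v>R$. The sphere has less weight under $s(Y)$. Spherical averages of a convex function $F$ increase with the radius, and $s(Z)=\mathbb E[Z\mid s(Z)]$. Therefore
$$\mathbb EF(s(Y))\le\mathbb EF(s(Z))\le\mathbb EF(Z).$$
By Strassen's theorem [20], this convex ordering gives a coupling with $\mathbb E[Z\mid s(Y)]=s(Y)$. Take $Z$ conditionally independent of $Y$ given $s(Y)$. Then $\mathbb E[g(Y)Z]=\mathbb E[g(Y)s(Y)]=\mathbb E\nabla g(Y)$, so $I$ is a core.

If $q=\alpha$, then $R=\sqrt d+x_0+o(1)$ with $x_0=\Phi^{-1}(1-\alpha)/\sqrt2>0$. Thus $w(x)\to-2x_0x-x^2/2$, and concavity gives $w(x)\le-x_0x$ for large $d$. By dominated convergence and Claim B.4 applied to the limit, $A'/A$ converges to a number below $1$. ∎

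### B.6 Proof of Theorem 4.4

**Upper bound.** Fix $U_0$ with optimal interval $[c-r,c+r]$, $r>0$. By Lemma B.1, it suffices to treat the neighborhood in which $U((c-2r,c+2r))>0.7$ and $r(U)>r/2$. Use Lemma A.1 with budget $\varepsilon/3$, $D=2r$ and $K=\lceil C/\varepsilon\rceil$. With limiting probability at least $1-\alpha/2$, the error $\Delta=n^\beta(\widetilde\theta-\theta^*)$ is at most $Cr\varepsilon^{-\beta}$ in absolute value. This settles $\beta\ge1$.

For $\beta<1$, take $g(y)=\Phi((y-c)/r)$. Estimate $p=\int g\,dU$ and $b=\int g'\,dU\ge0.7\varphi(2)/r$ by Lemma A.2 with budget $\varepsilon/3$. Average $g(m^\beta(\theta(\text{block})-\widetilde\theta))$ over $k$ disjoint blocks of size $m=\lfloor n/k\rfloor$, and add $\zeta\sim\operatorname{Lap}(3/(k\varepsilon))$. Call the result $\widehat G$, and set
$$\widehat\theta=\widetilde\theta+(\widehat G-\widehat p)/(m^\beta\widehat b).$$
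Let bars denote averages over the block errors centered at $\theta^*$. When the pilot succeeds, Taylor's theorem gives, for fixed $k$,
$$n^\beta(\widehat\theta-\theta^*)=\frac{k^\beta}b(\bar g-p+\zeta)+\Delta\Big(1-\frac{\overline{g'}}b\Big)+O\Big(\frac{\Delta^2}{rk^\beta}\Big)+o_p(1).$$
By Chebyshev's inequality, with limiting probability at least $1-\alpha$ its absolute value is at most
$$Cr\big(k^{\beta-1/2}+k^{\beta-1}\varepsilon^{-1}+\varepsilon^{-\beta}k^{-1/2}+\varepsilon^{-2\beta}k^{-\beta}\big).$$
For $\beta<1/2$, this tends to zero as $k\to\infty$. For $1/2<\beta<1$, taking $k=\lceil\varepsilon^{-2}\rceil$ gives $O(r\varepsilon^{1-2\beta})$.

**Lower bound.** Put $a=1/\beta<2$. Let $P_t$ have survival function $\exp(-(x-t)_+^a)$, and let $\theta$ be the minimum. Then $n^\beta(\theta-t)\sim P_0$. Set $h=c_0n^{-\beta}\varepsilon^{-\min(2\beta-1,\beta)}$. We bound the total variation distance between the private outputs under $P_t$ and $P_{t+h}$. The bounds do not depend on $t$, so take $t=0$.

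If $a\le1$, the density is decreasing and $\operatorname{TV}(P_0,P_h)\le h^a$. Lemma A.3 bounds the output distance by $2n\varepsilon h^a=2c_0^a$.

If $1<a<2$, we separate large and small likelihood ratios, following the idea of [21]. The hazard rates are $\lambda_0(x)=ax^{a-1}$ and $\lambda_h(x)=a(x-h)_+^{a-1}\le\lambda_0(x)$. Let $s=h/\varepsilon$, and let $P'$ have hazard $\lambda_h$ on $[0,s]$ and $\lambda_0$ afterward. Realize each law as the first point of a Poisson process. Coupling and data processing give
$$\operatorname{TV}(P_0,P')\le\int_0^s(\lambda_0-\lambda_h)\le ahs^{a-1},\qquad\operatorname{KL}(P_h\|P')\le\int_s^\infty\frac{(\lambda_0-\lambda_h)^2}{\lambda_0}\le\frac{ah^2s^{a-2}}{2-a}.$$
The last step uses $1-\lambda_h/\lambda_0\le h/x$. Since $nh^a\varepsilon^{2-a}=c_0^a$, Lemma A.3 and Pinsker's inequality bound the output distance by $O(c_0^a+c_0^{a/2})$.

In either case, choose $c_0$ so that the distance is at most $1/2$. Let $\pi_n(t)$ be the probability under $P_t$ that the output covers $t$ and has length below $h$. No such interval covers both $t$ and $t+h$, so $\pi_n(t)+\pi_n(t+h)\le3/2$. Integrating and using $h\to0$ gives $\limsup_n\int_0^1\pi_n\le3/4$. By Fatou's lemma, $\liminf_n\pi_n(t)<1-\alpha$ for some $t$. Hence
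$$\Pi_\beta(\varepsilon)\ge\frac{c_0}{2r(P_0)}\,\varepsilon^{-\min(2\beta-1,\beta)}.\qquad∎$$
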